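# Certified Lucid Dreaming: Learning Doubt in Imagination at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that plans inside a learned world model needs to know how much of an imagined return is real. Wen et al. (2026) give each transition a trust and weight imagined rewards by the product of these trusts. Their analysis of the learned doubt treats each state–action pair separately, and does not show that the weighted return is attainable. We prove that a valid per-step doubt can be learned for every finite class of stochastic world models containing the truth, provided it is trained on the planner's own imagined rollouts. For a class of size $N$ and any adaptive planner, the weighted returns of $T$ plans exceed their true returns by at most $\varepsilon T+O(\log N)$ in total. Trust meanwhile stays high on every policy that the data cover. For small $\varepsilon$ and $N\ge\varepsilon^{-4}$, the minimax number of real episodes of length $H$ is

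$$\Theta\!\left(\frac{\min\{H,\log(1/\varepsilon)\}\,\log N}{\varepsilon^{2}}\right).$$

Hard truncation of rollouts needs $\Omega(\varepsilon^{-3}\log N)$ episodes. We also give a gradient rule for a single doubt head, and show that a valid doubt can require many more bits than the model it guards.

## 1 Introduction

A world model lets an agent try a plan without carrying it out. A planner, however, searches for high imagined reward, and so is drawn to the places where the model errs in its favour. LucidWM (Wen et al., 2026) responds by reading a doubt at every step, multiplying the resulting trusts along the rollout, and counting each reward only as far as it is trusted. This raises a basic question. **Can such a doubt be learned, for a model that generalises, so that the trusted return is really there?**

Two obstacles stand in the way. **(i) Experience does not locate the error.** In a table, visit counts show which predictions are supported. In a general class, almost every unseen input may be disputed by some model that fits the data. Doubting all such inputs destroys generalisation, and doubting only some lets the planner move to the others. **(ii) Small errors accumulate.** The usual simulation bound charges each step its total-variation error. The charge grows with the horizon even when the whole trajectory is predicted well.

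We overcome both by training the doubt in imagination. **(1) Pricing error.** The excess of trusted return over true return is bounded by the *squared* error of each step, multiplied by the *odds* of the trust that reaches it. **(2) Learning doubt.** The doubt itself, weighted by the same odds, has a bounded sum on every rollout. An online learner that raises this sum must therefore cover the true error, although it never observes that error. **(3) Planning.** The sum is bounded rollout by rollout, so the planner may react to the doubt in any way.

We make three contributions. **(i)** We give a learning rule with a guarantee for arbitrary finite classes and adaptive planners (Thm. 1). Its soundness needs no coverage and no structure on the class. **(ii)** We give a gradient version for one head attached to any pretrained model (Thm. 2). **(iii)** We prove a matching lower bound, which identifies $\min\{H,\log(1/\varepsilon)\}$ as the price of the horizon, and show what is lost by simplifying the method (Thm. 3, Prop. 3).

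## 2 Preliminaries and Related Work

**Worlds and plans.** States and actions lie in countable sets, and $s_0$ is fixed. For $t=1,\dots,H$, the *input* of transition $t$ is the history $x_t=(s_0,a_0,\dots,s_{t-1},a_{t-1})$. A *world* $p$ draws $s_t\sim p(\cdot\mid x_t)$, so recurrent and transformer models are included. Policies may be randomised and history-dependent. We write $\mathbb E^\pi$ for expectation in the true world $p^\star$, and $\hat{\mathbb E}^\pi$ for expectation in the model $\hat p$. An episode of $\hat p$ is a *dream*.

A *reward* is a sequence $r_0,\dots,r_H\ge0$ whose sum is at most one on every episode. Here $r_t$ depends on the history through $a_t$, and $r_H$ on the whole episode. The true return is $V(\pi,r)=\mathbb E^\pi\sum_t r_t$.

**Doubt and trust.** A *head* is a function $g(x)\ge0$. It gives input $x$ the trust $e^{-g(x)}$ and the doubt $1-e^{-g(x)}$. The carried trust and the trusted return are

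$$C_t=\exp\Big(-\sum_{k=1}^{t}g(x_k)\Big),\qquad J_g(\pi,r)=\hat{\mathbb E}^\pi\sum_{t=0}^H C_t\,r_t .$$

This is the decision score of Wen et al., with discount and terminal value absorbed into $r$. We judge a head by its *overclaim* and by the trust it loses on real episodes:

$$\mathrm{Over}(\pi,g)=\sup_r\,\big[J_g(\pi,r)-V(\pi,r)\big],\qquad \mathrm{Lost}(\pi,g)=\mathbb E^\pi[1-C_H].$$

A small overclaim certifies all rewards at once, including those chosen after seeing the head. A small loss rules out doubting everything.

**Error and coverage.** The squared Hellinger distance between two worlds at an input is

$$h_{p,p'}(x)=\sum_s\Big(\sqrt{p(s\mid x)}-\sqrt{p'(s\mid x)}\Big)^2 .$$

Write $h_p=h_{p,\hat p}$, so that $h_{p^\star}$ is the model's error. The *capped* version $\bar h_p\le h_p$ is defined by

$$\sum_{k\le t}\bar h_p(x_k)=\min\Big\{1,\sum_{k\le t}h_p(x_k)\Big\}\quad\text{for all }t.$$

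Except in Sec. 3.4, $p^\star$ lies in a known class $\mathcal M$ of at most $N$ worlds. The *experience* consists of $n$ real episodes. Episode $j$ follows a policy $\mu_j$, which may be unknown and may depend on earlier episodes. Put $X_p=\min\{1,\sum_t h_{p,p^\star}(x_t)\}$. The *coverage coefficient* $\kappa(\pi)$ is the least $c\ge0$ with

$$\mathbb E^\pi X_p\le \frac cn\sum_{j=1}^n\mathbb E^{\mu_j}X_p\qquad\text{for all }p\in\mathcal M,$$

and is infinite if there is none. If every $\mu_j$ equals $\mu$, then $\kappa(\mu)\le1$. Because the class generalises, $\kappa(\pi)$ can be small even when $\pi$ shares no trajectory with $\mu$.

**Uncertainty in model-based learning.** Pointwise pessimism (Yu et al., 2020; Kidambi et al., 2020; Jin et al., 2021) starts from an error bound or detector valid at every input. These are available for structured classes such as tables and linear models. Zhu et al. (2026) certify uses of a world model through exchangeable calibration requests or samples from every row of a table. Bonuses of inverse-count size appear in tabular exploration (Kolter and Ng, 2009; Lee and Oh, 2025). Bengs et al. (2022) show that standard second-order losses do not elicit faithful uncertainty.

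For general classes, Uehara and Sun (2022) and Wang et al. (2024) score each policy by its worst return over all plausible models. The latter obtain a horizon-free rate. These methods do not produce a per-step doubt.

**Abstention under shift.** The closest work is PQ learning (Goldwasser et al., 2020), in which a classifier uses unlabelled test inputs to decide where to abstain. Kalai and Kanade (2021) abstain fractionally against the worst plausible hypothesis. Goel et al. (2026) extend PQ learning to trajectories, using plausible rivals, a no-regret game and a threshold on cumulative Hellinger distance. We take from this line the idea of guarding against rivals on unlabelled inputs. Here dreams supply those inputs.

Goel et al. fix the test distribution and compare two processes stopped by the same rule. They obtain the rate $\varepsilon^{-2}$ for deterministic classes and prove an $\Omega(\varepsilon^{-3})$ lower bound for stochastic ones. We compare the weighted dream with unweighted reality, which is what a certificate for $J_g$ needs. Under this criterion gradual trust attains $\varepsilon^{-2}$, up to a necessary logarithm, for stochastic classes and against a planner that moves the test distribution. Hard stopping still needs $\varepsilon^{-3}$.

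## 3 Method

Fix an accuracy $\varepsilon\in(0,\tfrac12]$ and set

$$\eta=\frac\varepsilon2,\qquad \Lambda=\min\Big\{H,\ \ln\frac2\varepsilon\Big\},\qquad c_t=(1-\eta)C_t,\qquad \omega_t=\frac{c_t}{1-c_t}.$$

Note that $\Lambda\ge1$ and $\omega_t\le1/\eta$. The weight $\omega_t$ is the odds of the carried trust. In Subjective Logic (Jøsang, 2016), an opinion with evidence $S$ and prior weight $W$ has belief mass $S/(W+S)$. So $\omega_t$ is the evidence that the rollout claims, in units of $W$.

### 3.1 Pricing error along imagination

> **Proposition 1 (Trust inequality).** For any two worlds $\hat p,p^\star$, any policy and any head,
> $$\mathrm{Over}(\pi,g)\le\eta+2\,\hat{\mathbb E}^\pi\min\Big\{1,\ \sum_{t=1}^H\omega_t\,\bar h_{p^\star}(x_t)\Big\}.$$

> **Proposition 2 (Doubt budget).** For any finite head and any episode, $\ \sum_{t=1}^H\omega_t\,g(x_t)\le\Lambda$.

Both are proved in App. A. Together they show that a head with $g\ge B\bar h_{p^\star}$ overclaims by at most $\eta+2\Lambda/B$. That pointwise condition is more than we need. It suffices for the head to outweigh $B\bar h_{p^\star}$ on average over the dreams, under the weights $\omega_t$. This is a regret condition.

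### 3.2 Learning doubt from dreams

Let $d=\ln(N/\delta)$ and $B=8\Lambda/\varepsilon$. Let $\hat p\in\mathcal M$ maximise the log-likelihood $\ell$ of the experienced transitions. The *plausible* worlds are

$$\mathcal V=\{p\in\mathcal M:\ \ell(p)\ge\ell(\hat p)-d\}.$$

Start from the uniform distribution $q_1$ on $\mathcal V$. Round $i=1,2,\dots$ has three steps.

1. **Doubt.** Publish the head $g_i=B\sum_{p\in\mathcal V}q_i(p)\,\bar h_p$.
2. **Dream.** The planner chooses a policy $\pi_i$. Draw one dream of $\pi_i$, with inputs $x_{i,t}$ and with odds $\omega_{i,t}$ computed from $g_i$.
3. **Update.** Set $q_{i+1}(p)\propto q_i(p)\,(1+Z_i(p))$, where $Z_i(p)=\min\{1,\sum_t\omega_{i,t}\,\bar h_p(x_{i,t})\}$.

A rival gains weight when it disputes a part of the dream that is still trusted. No round touches the real world. The planner's choice may depend on $g_i$, on the whole past, and even on $p^\star$.

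> **Theorem 1 (Certified trust).** For every class $\mathcal M\ni p^\star$ and every planner, the following hold with probability at least $1-4\delta$.
>
> (i) For every $T\ge1$,
> $$\sum_{i=1}^T\mathrm{Over}(\pi_i,g_i)\le\varepsilon T+4d .$$
> (ii) For every policy $\pi$ and every convex combination $g$ of the heads $g_i$,
> $$\mathrm{Lost}(\pi,g)\le256\,\kappa(\pi)\,\frac{\Lambda d}{\varepsilon n}.$$

Part (i) holds however little experience there is, and $4d/\varepsilon$ dreams bring the average overclaim to $2\varepsilon$. The amount of experience determines how much trust survives.

For a fixed policy we can return a single head. Each $C_t$ is convex in $g$, and hence so is $\mathrm{Over}(\pi,g)$. If all $\pi_i=\pi$ and $T\ge4d/\varepsilon$, the average of $g_1,\dots,g_T$ therefore overclaims by at most $2\varepsilon$.

### 3.3 Planning on certified trust

> **Corollary 1 (Planning).** Fix a reward $r$. Suppose each $\pi_i$ maximises $J_{g_i}(\cdot,r)$ to within $\varepsilon/2$, and $T\ge4d/\varepsilon$. Let $\bar\pi$ follow a uniformly chosen one of $\pi_1,\dots,\pi_T$. With probability at least $1-4\delta$, every policy $\pi$ satisfies
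> $$V(\bar\pi,r)\ \ge\ \frac1T\sum_{i=1}^TJ_{g_i}(\pi_i,r)-2\varepsilon\ \ge\ V(\pi,r)-3\varepsilon-288\,\kappa(\pi)\frac{\Lambda d}{\varepsilon n}.$$

The middle term is a certificate computed inside the model. Tuning $\varepsilon$ to a coverage level $\kappa$ gives suboptimality $O(\sqrt{\kappa\Lambda d/n})$. Up to $\sqrt\Lambda$, this is the form of the worst-case rate that Wang et al. (2024) obtain by global pessimism.

If all worlds are Markov, the doubt can be Markov too. Let $\hat\kappa(\pi)$ be the least $c$ such that

$$\mathbb E^\pi\sum_th_{p,p^\star}(x_t)\le\frac cn\Big(d+\sum_{x\in\text{experience}}h_{p,p^\star}(x)\Big)\qquad\text{for all }p\in\mathcal M .$$

> **Corollary 2 (Markov doubt).** Use $h_p$ in place of $\bar h_p$ in step 1. Then Theorem 1 and Corollary 1 hold with $\hat\kappa$ in place of $\kappa$.

For Markov worlds and rewards, each round is then ordinary dynamic programming with the sub-stochastic kernel $e^{-g_i(s,a)}\hat p(\cdot\mid s,a)$.

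### 3.4 Training one head by gradient steps

The rule of Sec. 3.2 enumerates rivals. The same two propositions justify a rule with no model class, in which $\hat p$ and $p^\star$ are arbitrary.

Let $g_\theta(x)=\langle\theta,\phi(x)\rangle$ be a last layer on features with $\|\phi\|\le1$. The parameter lies in a closed convex cone $\mathcal K$ on which $g_\theta\ge0$. For $\lambda>0$ define

$$\mathrm{cost}(\theta)=\frac1n\sum_{x\in\text{experience}}g_\theta(x)+\lambda\|\theta\|,\qquad \mathcal E=\inf\{\mathrm{cost}(\theta):\theta\in\mathcal K,\ g_\theta\ge h_{p^\star}\}.$$

Thus $\mathcal E$ is the cost of the cheapest valid error bound that the head can express. The learner knows neither that bound nor $\mathcal E$. Given a budget $\alpha>0$, let $\Theta=\{\theta\in\mathcal K:\mathrm{cost}(\theta)\le\alpha\}$. Start at $\theta_1=0$, publish $g_{\theta_i}$ in round $i$, and update

$$\theta_{i+1}=\mathrm{Proj}_\Theta\Big(\theta_i+\gamma\sum_t\omega_{i,t}\,\phi(x_{i,t})\Big),\qquad \gamma=\frac{\alpha\varepsilon}{2\lambda H\sqrt T}.$$

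> **Theorem 2 (One head).** Every $g_{\theta_i}$ loses at most $\alpha$ trust on average over the experienced episodes. For every planner and $T\ge(2\alpha H/(\lambda\varepsilon))^2$, in expectation over the dreams,
> $$\mathbb E\,\frac1T\sum_{i=1}^T\mathrm{Over}(\pi_i,g_{\theta_i})\le\frac\varepsilon2+\frac{4\Lambda\mathcal E}{\alpha}.$$

The update descends $\sum_t\ln(1+\omega_t)$, with the earlier trusts in each term held fixed. It penalises claimed evidence, as does the evidence discipline of Wen et al. Here the penalty is charged on dreams, and on the evidence of the compounded trust.

**Example.** Suppose that $\hat p$ and $p^\star$ are softmax layers on common features $\psi$ with $\|\psi\|\le1$, and that their weight matrices differ by $D$. The Hessian of log-sum-exp is at most $I/2$, so $h_{p^\star}\le\mathrm{KL}\le\|D\psi\|^2/4$. Take $\phi=\psi\psi^\top$ and let $\mathcal K$ be the positive semidefinite cone. Then $4\mathcal E$ is at most the squared logit error per experienced episode plus $\lambda\|D\|_F^2$. No further factor of the feature dimension appears.

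## 4 Limits of Learned Trust

Give a learner the class $\mathcal M$, policies $\pi$ and $\mu$, and $n$ independent real episodes of $\mu$. It returns any world $\hat p$, possibly outside $\mathcal M$, and any head with values in $[0,\infty]$. Call it *$\varepsilon$-lucid* if, for every $p^\star\in\mathcal M$, with probability at least $0.9$,

$$\mathrm{Over}(\pi,g)\le\varepsilon\quad\text{and}\quad\mathrm{Lost}(\mu,g)\le\varepsilon .$$

Let $n^\star(N,H,\varepsilon)$ be the least $n$ for which such a learner exists for all $\pi$, $\mu$ and classes of size at most $N$.

> **Theorem 3 (Minimax rate).** For all $H\ge1$, $\varepsilon\le10^{-6}$ and $N\ge\varepsilon^{-4}$, with absolute constants,
> $$n^\star(N,H,\varepsilon)=\Theta\!\left(\frac{\min\{H,\ln(1/\varepsilon)\}\,\ln N}{\varepsilon^2}\right).$$
> The lower bound holds for time-homogeneous Markov worlds with two states.

The logarithm has a concrete cause. Experience can thin out geometrically with depth while the dream goes on. An undetectable error may then sit at any of $\log(1/\varepsilon)$ depths, and trust must be spent at most of them.

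> **Proposition 3 (Three shortcuts that fail).** Let $\varepsilon\le10^{-6}$. Each statement holds for some class with $H=1$.
>
> (i) *Hard alarms.* If trusts must lie in $\{0,1\}$ and $N\ge\varepsilon^{-4}$, an $\varepsilon$-lucid learner needs $\Omega(\varepsilon^{-3}\ln N)$ episodes.
>
> (ii) *One head for all plans.* If the overclaim must be at most $\varepsilon$ for all policies at once, the learner needs more than $(N-1)/10$ episodes, for every $N\ge2$.
>
> (iii) *No extra storage.* For arbitrarily large $N$ there are $\mathcal M$ and $\pi$ such that any learner that is $\varepsilon$-lucid for every $\mu$ needs $\Omega\big(\frac{\ln N}{\varepsilon\ln(1/\varepsilon)}\big)$ bits to encode its output, whatever $n$ is. A model in the class takes $\lceil\log_2N\rceil$ bits.

Part (i), the analogue for our criterion of the lower bound of Goel et al., supports LucidWM's choice of gradual trust. Part (ii) adapts the known need for test inputs in PQ learning (Goldwasser et al., 2020). Parts (ii) and (iii) show that a doubt trained only on replay, or stored at no extra cost, cannot have our guarantee for all classes. They are worst-case statements and do not conflict with the experiments of Wen et al.

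## 5 Conclusion

Multiplying per-step trusts can turn an imagined return into a certified lower bound, at the minimax rate, for every finite class of worlds. Experience limits how much doubt may be spent, and dreams determine where it goes.

The results have three limits. Theorem 1 assumes that the class contains the truth, and its running time is linear in $|\mathcal V|$. Theorem 2 avoids both, but needs a head that can express a bound on the error. Against an adaptive planner, both guarantees hold on average over rounds. We report no experiments.

## References

- V. Bengs, E. Hüllermeier, W. Waegeman. Pitfalls of epistemic uncertainty quantification through loss minimisation. NeurIPS, 2022.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
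- S. Goel, J. Pei, J. Wang. Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183, 2026.
- S. Goldwasser, A. Kalai, Y. Kalai, O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX–RANDOM, 2009.
- Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
- A. Jøsang. *Subjective Logic*. Springer, 2016.
- A. Kalai, V. Kanade. Towards optimally abstaining from prediction with OOD test examples. NeurIPS, 2021.
- R. Kidambi, A. Rajeswaran, P. Netrapalli, T. Joachims. MOReL: Model-based offline reinforcement learning. NeurIPS, 2020.
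- J. Z. Kolter, A. Ng. Near-Bayesian exploration in polynomial time. ICML, 2009.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR, 2022.
- Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
- Z. Wen, T. Xu, L. Wang, X. Lin, Y. Meng, H. Fu, M. Wang, C.-Y. Cheng. Lucid dreaming for world models: Learning to doubt imagination and decide by trust. arXiv:2609.37156, 2026.
- T. Yu et al. MOPO: Model-based offline policy optimization. NeurIPS, 2020.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.
- H. Zhu et al. Dual-Frontier: When can an agent trust its world model? arXiv:2609.26293, 2026.
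- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

# Appendix

## A Why trust bounds the overclaim

### A.1 Squared error is paid at the odds of trust

Let $f(l)=(1-\sqrt l)_+^2$ for $l\ge0$. This function is nonincreasing.

**Lemma 1.** (i) For $c\in[0,1)$ and $l\ge0$, we have $(c-l)_+\le\frac c{1-c}f(l)$.

(ii) Fix $x$, draw $s\sim\hat p(\cdot\mid x)$, and let $R=p^\star(s\mid x)/\hat p(s\mid x)$. Then $\mathbb Ef(lR)\le f(l)+h_{p^\star}(x)$ for all $l\ge0$.

*Proof.* (i) The case $l\ge1$ is trivial. For $z=\sqrt l<1$,

$$c(1-z)^2-(1-c)(c-z^2)=(z-c)^2\ge0 .$$

(ii) Write $h=h_{p^\star}(x)$. Then $\mathbb ER\le1$ and $\mathbb E\sqrt R=1-h/2$. For $l\le1$,

$$\mathbb Ef(lR)\le\mathbb E(1-\sqrt{lR})^2\le1-2\sqrt l\,(1-h/2)+l=f(l)+\sqrt l\,h .$$

For $l>1$, use $f(lR)\le f(R)$ and the case $l=1$. ∎

*Proof of Prop. 1. Idea.* A dream overclaims only where its likelihood ratio has fallen below its trust. We track this with the potential $\omega_tf(L_t)$. For constant trust, this reduces to a form of the Hellinger chain rule (Jayram, 2009; Foster et al., 2024).

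*Reduce to a stopping time.* Fix $r$ and let $L_t=\prod_{k\le t}p^\star(s_k\mid x_k)/\hat p(s_k\mid x_k)$. A change of measure gives $V(\pi,r)\ge\hat{\mathbb E}^\pi\sum_tL_tr_t$. Also $J_g(\pi,r)\le\eta+\hat{\mathbb E}^\pi\sum_tc_tr_t$.

Draw $U$ uniformly from $(0,1)$, independently of the dream. Let $\mathcal F_t$ be generated by $U$ and the history through $a_t$, or the whole episode when $t=H$. Let $\sigma$ be the first $t$ with $r_0+\dots+r_t\ge U$, or $H$ if there is none. Then $\sigma$ is a stopping time. Given the episode, it equals $t$ with probability at least $r_t$. Hence

$$J_g(\pi,r)-V(\pi,r)\le\eta+\hat{\mathbb E}^\pi(c_\sigma-L_\sigma)_+ .\tag{1}$$

*The potential.* Put $Y_t=\omega_tf(L_t)$, so $Y_0=0$. The weights $\omega_t$ are nonincreasing, and $\omega_t$ is $\mathcal F_{t-1}$-measurable. Lemma 1(ii) gives

$$\hat{\mathbb E}^\pi[Y_t\mid\mathcal F_{t-1}]\le Y_{t-1}+\omega_t\,h_{p^\star}(x_t).\tag{2}$$

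*The caps.* Define

$$E_t=\sum_{k\le t}h_{p^\star}(x_k),\qquad A_t=\sum_{k\le t}\omega_k\bar h_{p^\star}(x_k),\qquad Z=\min\{1,A_H\}.$$

Let $\rho$ be the last $t\le H$ with $E_t\le1$ and $A_t\le1$. Both processes are predictable and nondecreasing, so $\rho$ is a stopping time. Up to time $\rho$ we have $\bar h_{p^\star}=h_{p^\star}$. Optional stopping in (2) yields

$$\hat{\mathbb E}^\pi Y_{\sigma\wedge\rho}\le\hat{\mathbb E}^\pi A_{\sigma\wedge\rho}\le\hat{\mathbb E}^\pi Z .$$

If $\sigma\le\rho$, Lemma 1(i) gives $(c_\sigma-L_\sigma)_+\le Y_{\sigma\wedge\rho}$.

If $\sigma>\rho$, then $(c_\sigma-L_\sigma)_+\le c_{\rho+1}$, and we claim that $c_{\rho+1}\le Z$. When $A_{\rho+1}>1$, this holds because $Z=1$. Otherwise $E_{\rho+1}>1$. The capped errors through step $\rho+1$ then sum to one, so $A_{\rho+1}\ge\omega_{\rho+1}\ge c_{\rho+1}$.

In all cases $(c_\sigma-L_\sigma)_+\le Y_{\sigma\wedge\rho}+Z$. Insert this in (1). ∎

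### A.2 The weighted doubt has a bounded sum

*Proof of Prop. 2.* Let $G_t=\sum_{k\le t}g(x_k)$. Then $\omega_t=w(G_t)$, where

$$w(y)=\frac{(1-\eta)e^{-y}}{1-(1-\eta)e^{-y}}=\frac{\mathrm d}{\mathrm dy}\ln\big(1-(1-\eta)e^{-y}\big).$$

Since $w$ decreases,

$$\sum_tw(G_t)(G_t-G_{t-1})\le\int_0^\infty w(y)\,\mathrm dy=\ln\frac1\eta .$$

Moreover $w(y)\le1/(e^y-1)\le1/y$ for $y>0$, so each of the $H$ terms is at most one. ∎

## B Why the learned doubt is sound and small

### B.1 Plausible worlds agree on covered policies

**Lemma 2.** Let $Z_1,Z_2,\dots\in[0,1]$ be adapted, with conditional means $z_i$ given the past. With probability at least $1-\delta$, for all $T$,

$$\sum_{i\le T}z_i\le2\sum_{i\le T}\ln(1+Z_i)+2\ln\frac1\delta .$$

*Proof.* On $[0,1]$ we have $1/(1+Z)\le1-Z/2$. So the conditional mean of $1/(1+Z_i)$ is at most $e^{-z_i/2}$. Hence $\prod_{i\le T}e^{z_i/2}/(1+Z_i)$ is a nonnegative supermartingale starting at one. By Ville's inequality it ever exceeds $1/\delta$ with probability at most $\delta$. ∎

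The next lemma is the standard likelihood argument (Zhang, 2006).

**Lemma 3.** With probability at least $1-3\delta$, we have $p^\star\in\mathcal V$, and for all $p\in\mathcal V$ and all $\pi$,

$$\sum_{x\in\text{experience}}h_{p,p^\star}(x)\le3d,\qquad\mathbb E^\pi X_p\le\frac{8d\,\kappa(\pi)}n .$$

*Proof.* For each $p$, the ratio $e^{\ell(p)-\ell(p^\star)}$ has mean at most one. Markov's inequality and a union bound give $p^\star\in\mathcal V$ with probability at least $1-\delta$.

On a real transition from $x$, the factor $\sqrt{p/p^\star}$ has conditional mean $1-h_{p,p^\star}(x)/2\le e^{-h_{p,p^\star}(x)/2}$. Therefore

$$\exp\Big(\tfrac12\big[\ell(p)-\ell(p^\star)\big]+\tfrac12\sum_{x\in\text{experience}}h_{p,p^\star}(x)\Big)$$

has mean at most one. With probability at least $1-\delta$, the exponent is at most $d$ for every $p$. For $p\in\mathcal V$ we have $\ell(p)-\ell(p^\star)\ge-d$, which gives the first bound.

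Finally, for each $p\in\mathcal M$ apply Lemma 2 at level $\delta/N$ to the values of $X_p$ on the $n$ episodes. For $p\in\mathcal V$ it gives $\sum_j\mathbb E^{\mu_j}X_p\le6d+2d$. The definition of $\kappa$ gives the second bound. ∎

### B.2 The true world is one of the rivals

*Proof of Thm. 1. Idea.* By Prop. 2 the rivals gain little weight on average. No single rival can then gain much, and the gain of $p^\star$ bounds the overclaim. The update is the Prod rule (Cesa-Bianchi et al., 2007).

Condition on experience for which Lemma 3 holds.

(i) On every dream, Prop. 2 gives

$$\sum_pq_i(p)Z_i(p)\le\frac1B\sum_t\omega_{i,t}\,g_i(x_{i,t})\le\frac\Lambda B=\frac\varepsilon8 .\tag{3}$$

By the update rule,

$$\frac1N\prod_{i\le T}\big(1+Z_i(p^\star)\big)\le\sum_pq_1(p)\prod_{i\le T}\big(1+Z_i(p)\big)=\prod_{i\le T}\Big(1+\sum_pq_i(p)Z_i(p)\Big)\le e^{\varepsilon T/8}.$$

Let $z_i$ be the mean of $Z_i(p^\star)$ given everything up to the choice of $\pi_i$. By Lemma 2, with probability at least $1-\delta$, we have $\sum_{i\le T}z_i\le\varepsilon T/4+2d$ for all $T$. Prop. 1 states that $\mathrm{Over}(\pi_i,g_i)\le\varepsilon/2+2z_i$. Summing proves (i).

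(ii) The triangle inequality for Hellinger distance gives $h_p\le2h_{p,p^\star}+2h_{\hat p,p^\star}$. Hence $\sum_t\bar h_p(x_t)\le2X_p+2X_{\hat p}$. The head $g$ is $B$ times a mixture of the $\bar h_p$ with $p\in\mathcal V$, and $\hat p\in\mathcal V$. By Lemma 3,

$$\mathrm{Lost}(\pi,g)\le\mathbb E^\pi\sum_tg(x_t)\le\frac{32B\,d\,\kappa(\pi)}n=256\,\kappa(\pi)\frac{\Lambda d}{\varepsilon n}.\qquad∎$$

*Proof of Cor. 1.* The first inequality follows from Thm. 1(i). For the second, fix $\pi$ and $i$, and let $F=\sum_tC_tr_t\in[0,1]$, with trust computed from $g_i$. Then

$$\mathbb E^\pi F\ge V(\pi,r)-\mathrm{Lost}(\pi,g_i).$$

Apply Prop. 1 with the two worlds exchanged, with the zero head, and with terminal reward $F$. All odds are at most $1/\eta$, so

$$\mathbb E^\pi F-J_{g_i}(\pi,r)\le\eta+\frac2\eta\,\mathbb E^\pi X_{\hat p}\le\frac\varepsilon2+\frac{32\,d\,\kappa(\pi)}{\varepsilon n}.$$

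Combine these with Thm. 1(ii) and $J_{g_i}(\pi_i,r)\ge J_{g_i}(\pi,r)-\varepsilon/2$. Then average over $i$. ∎

*Proof of Cor. 2.* Inequality (3) still holds because $\bar h_p\le h_p$, so part (i) is unchanged. By Lemma 3 and the definition of $\hat\kappa$, every $p\in\mathcal V$ has $\mathbb E^\pi\sum_th_{p,p^\star}(x_t)\le4d\,\hat\kappa(\pi)/n$. Use this uncapped sum in place of $X_p$ in the proofs of part (ii) and Cor. 1. ∎

### B.3 Regret transfers the guarantee to one head

*Proof of Thm. 2.* The first claim follows from $1-C_H\le\sum_tg(x_t)$ and $\theta_i\in\Theta$.

Let $v_i=\sum_t\omega_{i,t}\phi(x_{i,t})$, so that $\|v_i\|\le2H/\varepsilon$. The set $\Theta$ is closed and convex, and its points have norm at most $\alpha/\lambda$. Projection does not increase the distance to any $\theta^\circ\in\Theta$. Telescoping $\|\theta_i-\theta^\circ\|^2$ gives the usual regret bound (Zinkevich, 2003):

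$$\sum_{i\le T}\langle\theta^\circ-\theta_i,v_i\rangle\le\frac{\|\theta^\circ\|^2}{2\gamma}+\frac\gamma2\sum_{i\le T}\|v_i\|^2\le\frac{2\alpha H}{\lambda\varepsilon}\sqrt T\le T .$$

Prop. 2 gives $\langle\theta_i,v_i\rangle\le\Lambda$. Hence $\sum_i\langle\theta^\circ,v_i\rangle\le2\Lambda T$.

Take $\theta\in\mathcal K$ with $g_\theta\ge h_{p^\star}$. If $\theta=0$, the model is exact and there is nothing to prove. Otherwise $\theta^\circ=\alpha\theta/\mathrm{cost}(\theta)$ lies in $\Theta$, so

$$\sum_{i\le T}\sum_t\omega_{i,t}\,h_{p^\star}(x_{i,t})\le\frac{2\Lambda T\,\mathrm{cost}(\theta)}\alpha .$$

Take expectations, apply Prop. 1 in each round, and take the infimum over $\theta$. ∎

## C Why no learner does better

### C.1 Trust must be spent at most depths

*Proof of Thm. 3.* For the upper bound, run Sec. 3.2 with accuracy $\varepsilon/2$, $\delta=1/40$ and $\pi_i=\pi$ for $\lceil8d/\varepsilon\rceil$ rounds. Return the average head. Since $\kappa(\mu)\le1$, Thm. 1 shows that $O(\Lambda\varepsilon^{-2}\ln N)$ episodes suffice.

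*Idea of the lower bound.* At each depth we hide many perturbations of one fair world. A confident output is sound for few of them. Their mixture cannot be told from the fair world, which we show by the second-moment method (Ingster and Suslina, 2003).

*The instance.* Set

$$K=\min\Big\{H,\Big\lfloor\log_2\frac1{256\varepsilon}\Big\rfloor\Big\},\qquad m=\Big\lfloor\frac{N-1}K\Big\rfloor,\qquad\Delta_j=256\cdot2^j\varepsilon\quad(1\le j\le K).$$

Our assumptions give $K\ge\Lambda/2$, $m\ge N^{3/4}\ge\varepsilon^{-3}$ and $\Delta_j\le1$.

The states are $\pm1$. The actions are an idle action and the pairs $(j,\xi)$ with $j\le K$ and $\xi\in\{-1,0,1\}^m$. In world $p_0$, every next state is a fair sign. World $p_{j,a}$, for $j\le K$ and $a\le m$, differs only on actions $(j,\xi)$. There the next state is $y$ with probability $(1+y\Delta_j\xi_a)/2$. The class has $1+Km\le N$ worlds.

For transition $j\le K$, policy $\pi$ plays $(j,\xi)$ with a fresh $\xi$. Its coordinates are independent, symmetric, and nonzero with probability $2^{-j}$. Afterwards $\pi$ idles. Policy $\mu$ draws a depth $I$, follows $\pi$ for $I$ transitions, and then idles. We set $\Pr(I=j)=2^{-j}/K$ for $1\le j\le K$, with the remaining mass at zero.

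Suppose that a learner is $\varepsilon$-lucid with $n\le2^{-18}K\varepsilon^{-2}\ln m$. For an output $(\hat p,g)$, put $u_j=\hat{\mathbb E}^\pi[1-C_j]$. Call the output *bold at $j$* if $u_j<\Delta_j/16$. Call it *sound* for a world if $\mathrm{Over}(\pi,g)\le\varepsilon$ when that world is true.

*Step 1: an output that is bold at $j$ is sound for at most $1/\varepsilon$ of the worlds $p_{j,a}$.* Write $\Delta=\Delta_j$ and $\beta=2^{-j}$. Let $\xi$ be the vector played for transition $j$, and define

$$b(\xi,y)=\hat{\mathbb E}^\pi\big[C_j\mathbf 1\{s_j=y\}\,\big|\,\xi\big].$$

Write $b(\xi,y)=(1-u(\xi)+y\,v(\xi))/2$. Then $u(\xi)\ge0$ has mean $u_j$. In world $p_{j,a}$, pay reward one at time $j$ exactly when $b(\xi,s_j)$ exceeds the true probability of $s_j$. This gives

$$\mathrm{Over}(\pi,g)\ge\tfrac12\,\mathbb E_\xi\big(|v(\xi)-\Delta\xi_a|-u(\xi)\big)_+ .\tag{4}$$

By Markov's inequality, $u(\xi)\le\Delta/4$ with probability at least $3/4$.

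Let $A$ be any set of at least $16/\beta$ indices. By Chebyshev's inequality, with probability at least $3/4$ the fraction of $a\in A$ with $\xi_a\ne0$ lies in $[\beta/2,3\beta/2]$. As $\beta\le1/2$, the zero and the nonzero coordinates then each form at least a fraction $\beta/2$ of $A$.

With probability at least $1/2$, both events hold. If $|v(\xi)|\ge\Delta/2$, every zero coordinate has $|v(\xi)-\Delta\xi_a|\ge\Delta/2$. Otherwise every nonzero coordinate does. The average over $A$ of the right side of (4) is therefore at least

$$\frac12\cdot\frac12\cdot\frac\beta2\cdot\frac\Delta4=8\varepsilon .$$

So the output is sound for fewer than $16/\beta\le1/\varepsilon$ indices.

*Step 2: under $p_0$, the output is bold at $j$ with probability at most $0.2$.* Let $L_a$ be the likelihood ratio of the experience under $p_{j,a}$ against $p_0$. Each episode contributes the factor $1+\mathbf 1\{I\ge j\}\,s_j\Delta\xi_a$. The coordinates of $\xi$ are independent and symmetric, so $\mathbb E_0L_aL_{a'}=1$ for $a\ne a'$. Also $\Pr(I\ge j)\le2^{1-j}/K$, so

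$$\mathbb E_0L_a^2=\big(1+\Pr(I\ge j)\,\beta\Delta^2\big)^n\le\exp\big(2^{17}n\varepsilon^2/K\big)\le\sqrt m .\tag{5}$$

Let $Q$ be the law of the experiment in world $p_{j,a}$, with $a$ chosen uniformly. The variance of $m^{-1}\sum_aL_a$ under $p_0$ is at most $m^{-1/2}$. Hence the laws of the output under $Q$ and under $p_0$ are within $m^{-1/4}\le\varepsilon^{3/4}$ in total variation.

By Cauchy–Schwarz, (5) and Step 1,

$$Q(\text{bold at }j\text{ and sound})=\mathbb E_0\frac1m\sum_aL_a\mathbf 1\{\text{bold at }j,\text{ sound for }p_{j,a}\}\le\Big(\frac{\sqrt m}{\varepsilon m}\Big)^{1/2}\le\varepsilon^{1/4}.$$

Under $Q$, the output is unsound with probability at most $0.1$. Under $p_0$, it is therefore bold at $j$ with probability at most $0.1+\varepsilon^{1/4}+\varepsilon^{3/4}<0.2$.

*Step 3: trust lost in the dream is also lost in reality.* By Step 2 and Markov's inequality, under $p_0$ the output is bold at more than $K/2$ depths with probability at most $0.4$. So some output meets both lucidity conditions for $p_0$ and fails to be bold at $K/2$ or more depths. Fix this output, and let $j$ be such a depth.

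Use the reward $r_t=C_t-C_{t+1}$ for $0\le t<j$, and zero afterwards. It is admissible, since $C_{t+1}$ depends only on the history through $a_t$. Its true return is $\mathbb E^\pi[1-C_j]$. Its trusted return is

$$\hat{\mathbb E}^\pi\sum_{t<j}C_t(C_t-C_{t+1})\ge\tfrac12\,\hat{\mathbb E}^\pi[1-C_j^2]\ge\frac{u_j}2 .$$

Soundness gives $\mathbb E^\pi[1-C_j]\ge\Delta_j/32-\varepsilon\ge\Delta_j/64$. Given $I=j$, the first $j$ inputs have the same law under $\mu$ as under $\pi$. Therefore

$$\mathrm{Lost}(\mu,g)\ge\sum_{j\text{ not bold}}\frac{2^{-j}}K\cdot\frac{\Delta_j}{64}\ge\frac K2\cdot\frac{4\varepsilon}K=2\varepsilon .$$

This contradicts lucidity. Hence $n>2^{-18}K\varepsilon^{-2}\ln m=\Omega(\Lambda\varepsilon^{-2}\ln N)$. ∎

### C.2 The cost of each shortcut

*Proof of Prop. 3.* (i) Use the instance of C.1 with $K=1$, but set $\Pr(I=1)=8\varepsilon$. Call an output bold if $u_1<1/4$. Now $u(\xi)\in\{0,1\}$, so a bold output has $u(\xi)=0$ with probability at least $3/4$. The rest of Step 1 is unchanged.

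If $n\le2^{-21}\varepsilon^{-3}\ln m$, then $\mathbb E_0L_a^2\le\exp(2^{20}n\varepsilon^3)\le\sqrt m$, and Step 2 applies. Under $p_0$ the output is thus not bold with probability at least $0.8$. The first input has the same law in every world, so such an output has $\mathrm{Lost}(\mu,g)\ge8\varepsilon/4>\varepsilon$.

In the remaining parts the actions are $1,\dots,m$, and each action deterministically succeeds or fails. Write $b(a)=e^{-g(a)}\hat p(\text{success}\mid a)$, and let $b_A$ be its average over a set $A$.

(ii) Let $m=N-1$ and let $\mu$ be uniform. In $p_0$ all actions succeed, and in $p_a$ only action $a$ fails. Under $p_0$, a lucid output has mean trust at least $1-\varepsilon$ and trusted failure probability at most $\varepsilon$ under $\mu$. So $b$ has mean at least $1-2\varepsilon$, and $b(a)\ge1/2$ for at least a fraction $1-4\varepsilon$ of the actions.

If $n\le m/10$, the laws of the experience under $p_a$ and $p_0$ are within $0.1$ in total variation. For some $a$, the event $b(a)\ge1/2$ therefore has probability at least $0.9(1-4\varepsilon)-0.1>0.1$ under $p_a$. On this event the policy that plays $a$ overclaims by at least $1/2$.

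(iii) Fix $k\ge1$ and an even $m$ with $k/(16\varepsilon)\le m<k/(8\varepsilon)$. A world is a set $F$ of $k$ failing actions, so $\ln N\le k\ln(em/k)\le k\ln(1/\varepsilon)$. Let $\pi$ be uniform. Draw a uniformly random half $S$ of the actions, let $\mu$ be uniform on $S$, and draw $F$ uniformly inside $S^c$. Given $S$, the output is independent of $F$.

On $S$, a lucid output has mean trust at least $1-\varepsilon$ and mean trusted failure probability at most $2\varepsilon$. So $b_S\ge1-3\varepsilon$. It also has $b_F\le\varepsilon m/k<1/8$.

Given $S$ and the output, $b_F\in[0,1]$ has mean $b_{S^c}$. If $b_{S^c}\ge1/2$, then $b_F<1/8$ has conditional probability at most $4/7$. So with probability at least $0.9-4/7>0.3$, we have both $b_S\ge1-3\varepsilon$ and $b_{S^c}<1/2$. In that case $b_S$ exceeds the overall mean of $b$ by at least $1/5$.

Hoeffding (1963) shows that the mean of $l$ values drawn without replacement from a population in $[0,1]$ exceeds the population mean by $t$ with probability at most $e^{-2lt^2}$. For a fixed function $b$, the excess above thus has probability at most $e^{-m/25}$. By a union bound, the learner has at least $0.3\,e^{m/25}$ possible outputs. Finally, $m\ge\ln N/(16\varepsilon\ln(1/\varepsilon))$. ∎
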